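\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\setlist{nosep}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\pty}{par}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\ML}{\mathcal{L}}
\newcommand{\MF}{\mathcal{F}}
\newcommand{\MA}{\mathcal{A}}
\newcommand{\MT}{\mathcal{T}}
\newcommand{\MG}{\mathcal{G}}
\newcommand{\MD}{\mathcal{D}}
\newcommand{\ep}{\varepsilon}

\title{A tower separation between proper and improper\\ PAC learning with approximate differential privacy}
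\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that, under approximate differential privacy, proper learning can be non-elementarily more expensive than improper learning. For every $d$ we construct a finite class of VC dimension at most $2$ and Littlestone dimension at most $d$ that can be learned privately from $\tilde O(\log^\star d)$ examples, although every private proper learner for it needs at least $d$ examples. This answers a question of Ghazi, Golowich, Kumar and Manurangsi (STOC 2021) with essentially the largest possible gap: if $n$ examples suffice for an improper learner, then a tower of height $O(n)$ always suffices for a proper one, and our classes require a tower of height $\tilde\Omega(n)$. The same gap separates private learning from private query release. The classes come from finite lattices that look like trees locally and whose distances at every rank admit locality-sensitive hashing.
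\end{abstract}

\section{Introduction}
A differentially private learner \cite{DMNS06,KLN08} must turn labeled examples into an accurate hypothesis whose distribution depends very little on any single example. It is \emph{proper} if the hypothesis always belongs to the class being learned. Without privacy, and at constant accuracy, properness costs only a constant factor in the number of examples. With pure privacy its cost is unbounded, already for point functions \cite{BBKN14}.

With approximate privacy, a class is learnable exactly when its Littlestone dimension $d$ is finite, and $\Omega(\log^\star d)$ examples are always necessary \cite{ALMM19,BLM20}. Ghazi, Golowich, Kumar and Manurangsi \cite{GGKM21} proved that $\tilde O(d^6)$ examples suffice even for a proper learner. Properness therefore does not change which classes can be learned, and both sample complexities lie between $\log^\star d$ and $\mathrm{poly}(d)$. They asked whether the two can differ asymptotically \cite[Section 7, Question 3]{GGKM21}.

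\subsection{Results}
We show that the two complexities can sit at opposite ends of this range.

\begin{theorem}[Proper versus improper learning]\label{thm:main}
For every $d\ge2$ there is a finite binary class $\MF_d$ with the following properties. Its VC and dual VC dimensions are at most $2$, and its Littlestone dimension is at most $d$. Moreover:
\begin{enumerate}
\item For all constants $\alpha,\beta,\ep\in(0,1)$ and every $\delta\in(0,1/4)$, it has an $(\ep,\delta)$-differentially private $(\alpha,\beta)$-learner that uses $\log^\star d\cdot\polylog(\log^\star d/\delta)$ examples.
\item Every $(1,\frac1{100n})$-differentially private proper $(\frac12,\frac12)$-learner for it that uses $n$ examples has $n\ge d$.
\end{enumerate}
\end{theorem}

This determines the worst-case price of properness. Let $n_{\rm imp}(\MF)$ be the least $n$ for which $\MF$ has a $(0.1,(10n)^{-3})$-differentially private $(\frac1{16},\frac1{16})$-learner on $n$ examples. Define $n_{\rm prop}(\MF)$ in the same way for proper learners, and let
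\[
\mathrm{gap}(n):=\sup\{n_{\rm prop}(\MF):\MF\text{ is a finite class with }n_{\rm imp}(\MF)\le n\}.
\]

\begin{corollary}\label{cor:gap}
For all large $n$, we have $n/\polylog n\le\log^\star\mathrm{gap}(n)\le O(n)$.
\end{corollary}

The lower bound is Theorem~\ref{thm:main}. For the upper bound, $n_{\rm imp}(\MF)\le n$ gives $\log^\star\Ldim(\MF)=O(n)$ by \cite{ALMM19}, and $n_{\rm prop}(\MF)\le\mathrm{poly}(\Ldim(\MF))$ by \cite{GGKM21}. Thus the known route from an improper learner to a proper one, which passes through Ramsey's theorem and the Littlestone dimension, cannot be replaced by any reduction with elementary overhead.

Proper learning was studied in \cite{BoLM20,GGKM21} largely because it leads to private query release, also called sanitization. The resulting equivalence between learning and sanitization also loses a tower.

\begin{corollary}[Learning versus query release]\label{cor:san}
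Every $(1,\frac1{100n})$-differentially private sanitizer for $\MF_d$ on datasets of size $n$, with error $1/3$ and success probability $1/2$, has $n\ge d$.
\end{corollary}

\paragraph{Techniques: acyclic lattices.}
The examples of $\MF_d$ are the elements of a finite lattice, and its concepts are the atoms. We need three properties of the lattice. \emph{Thickness} rules out proper learners by a short argument. \emph{Acyclicity} says that small configurations behave like subtrees of a tree. \emph{Hashability} provides random functions that usually agree on nearby elements and often separate distant ones. The work lies in showing that the last two properties yield a learner, and that all three can hold at once. The classes and the constants are very large, and we make no claim about running time.

\subsection{Related work}
\paragraph{Sample complexity of private learning.}
For improper learning, the bound of \cite{GGKM21} was improved to $\tilde O(d^5)$ by Lyu \cite{Lyu25} and to $\tilde O(d)$ by Moran and Yan \cite{MY26}. Dharangutte and Sanyal \cite{DS26} characterized the improper sample complexity. The closest result to ours is due to Stemmer and Tsfadia \cite{ST26}, who constructed classes of VC dimension two that need $\Omega(d\log d)$ examples. That such a lower bound can hold at constant VC dimension is their discovery. It applies to improper learners as well, so it does not separate the two models. We know of no published superpolynomial separation for binary classes under approximate privacy.

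\paragraph{Sources of the techniques.}
Our hash functions use $\mathbb Z/2$-homology covers in the manner of Arzhantseva, Guentner and \v Spakula \cite{AGS12}, who built spaces of bounded geometry that embed coarsely in Hilbert space but are not coarsely amenable. Our separation is an analogue of theirs. The lattices are finite relatives of the free pseudospace \cite{BP00}, and each is obtained from the previous one by a variant of Danzer's construction \cite{Dan84}. Choosing finite groups in stages to avoid short cycles, and using retractions to control them, goes back to \cite{JS06,Ott12,ABO22}. The pseudometrics $d_F$ below imitate the projection distances of \cite{BBF15}. The stabilization argument in Lemma~\ref{lem:bridge} is modeled on the interleaving argument of \cite{GGKM21}. Turning agreement under shared randomness into privacy follows \cite{BLM20,GKM21}.

\subsection{Organization of the paper}
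Section~\ref{sec:prelim} collects the tools we cite, and Section~\ref{sec:overview} sketches the proof. Section~\ref{sec:acyclic} develops acyclicity, and Section~\ref{sec:learner} gives the learner. The lattices are constructed in Section~\ref{sec:construction}, using a lemma on groups that is proved in Appendix~\ref{app:sep}. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}
\subsection{PAC learning and differential privacy}
An \emph{$(\alpha,\beta)$-learner} for $\MF\subset\{-1,1\}^{\mathcal X}$ receives i.i.d.\ examples $(x,f(x))$, for an unknown $f\in\MF$ and an unknown distribution of $x$. With probability at least $1-\beta$ it outputs $h$ with $\Pr_x[h(x)\ne f(x)]\le\alpha$. A \emph{sanitizer} with error $\alpha$ receives an arbitrary labeled dataset and estimates the empirical errors of all $f\in\MF$ simultaneously to within $\alpha$. An algorithm $A$ is \emph{$(\ep,\delta)$-differentially private} if $\Pr[A(S)\in E]\le e^\ep\Pr[A(S')\in E]+\delta$ for all events $E$ and all datasets $S,S'$ that differ in one entry.

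\begin{proposition}\label{prop:tools}
Fix constants $\ep,\gamma\in(0,1)$. Given i.i.d.\ samples from an unknown distribution, each of the following tasks has an $(\ep,\delta)$-differentially private algorithm that succeeds with probability at least $1-\gamma$.
\begin{enumerate}[label=(\alph*)]
\item For a distribution on $\{0,\dots,T\}$, output a nondecreasing function within $\gamma$ of its distribution function, from $\log^\star T\cdot\polylog(\log^\star T/\delta)$ samples. (This is the interior point algorithm of \cite{CLNSS23} combined with the reductions of \cite{BNSV15}.)
\item Output a list of $O(1)$ elements that contains every element of mass at least $\gamma$, from $O(\log(1/\delta))$ samples \cite{BNS16}.
\item Given $O(1)$ hypotheses, one of which has error at most $\gamma$, output one of error at most $2\gamma$, from $O(1)$ labeled samples \cite{KLN08}.
\end{enumerate}
\end{proposition}

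\subsection{Lattices}
We work in a finite graded lattice $\ML$ with least element $\bot$ and greatest element $\top$. We call its elements \emph{faces}. The rank of $\ML$ is $\rk\top$, and $\rk\bot=0$. An \emph{atom} has rank $1$, and a \emph{facet} has rank $\rk\top-1$. The lattice is \emph{$q$-thick} if exactly $q$ faces lie strictly between $x$ and $z$ whenever $x<z$ and $\rk z=\rk x+2$.

For a face $F$, define $h_F:\ML\to\{-1,1\}$ by $h_F(x)=1$ if and only if $F\le x$. Our classes have the form
\[
\MF(\ML):=\{h_f:f\text{ is an atom of }\ML\}.
\]

A \emph{crown} of length $n\ge3$ consists of faces $a_i,z_i$, for $i\in\mathbb Z/n$, such that $a_i\le z_j$ exactly when $j\in\{i-1,i\}$.

\begin{theorem}[Kelly and Rival \cite{KR74}]\label{thm:KR}
The elements of a finite lattice without crowns can be listed so that every initial segment of the list is a sublattice.
\end{theorem}

\subsection{Groups acting on trees}\label{sec:groups}
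An amalgam $\Gamma=A*_CB$ acts on its \emph{Bass--Serre tree}. The nodes are $\Gamma/A\sqcup\Gamma/B$, and the edge $\sigma C$ joins $\sigma A$ to $\sigma B$ \cite{Ser80}. If $A$ and $B$ are residually finite and $C$ is a retract of both, then $\Gamma$ is residually finite \cite{BE73}.

Let $K$ be a normal subgroup of finite index in $\Gamma$, and let $\MG$ be the quotient of the tree by $K$. Fix a base node. For a node $v$, project the path from the base node to $v$ into $\MG$, and count modulo $2$ how often it uses each edge. This gives the \emph{parity vector} $\pty(v)\in\mathbb F_2^{E(\MG)}$. For $\kappa\in K$, the difference $\pty(\kappa v)-\pty(v)$ does not depend on $v$ and is a homomorphism in $\kappa$. Hence a subgroup of finite index preserves $\pty$. If $K$ acts freely, the kernel of this homomorphism is $K^2[K,K]$. The quotient of the tree by this kernel is the \emph{homology cover} of $\MG$, and its nodes are determined by their parity vectors.

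\section{Proof overview}\label{sec:overview}
\paragraph{Part 1: Why proper learning is hard.}
Take the faces of a random chain $x_1<x_2<\cdots$ as positive examples. A useful atom $f$ lies below some first $x_j$, and then $x_j=x_{j-1}\vee f$. So the output and the other examples determine $x_j$. In a thick lattice the other examples alone do not, and this contradicts privacy.

\paragraph{Part 2: The improper learner.}
Meets of larger and larger positive samples form a descending chain of faces. We privately choose a rank $k$ in the middle of this chain. The faces of rank $k$ between two members of the chain form a \emph{window}. Any face in a window is a good hypothesis, but independent samples may be unable to agree on one.

The negative examples supply the missing information. By acyclicity, each negative example has a \emph{gate} in a window, and all short paths from the example to the window pass by the gate. For two gates, consider the least $\ell$ such that they are joined by a short path of faces of rank at most $\ell$. This is an ultrametric with at most $d$ values, so we can estimate its quantiles privately from $\tilde O(\log^\star d)$ examples. Among a constant number of gates, we then find one of two situations. In the first, two disjoint subsamples identify exactly the same good face. In the second, they identify faces that are close to each other and far from a fresh negative example. A shared hash function then gives the two faces the same value, and the hypothesis accepts $x$ if some face below $x$ has that value. This is the step that a proper learner cannot imitate.

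\paragraph{Part 3: The construction.}
We raise the rank by one by gluing copies of the current lattice along their facets, in a pattern given by a finite group. The group must have no short relations apart from prescribed ones, which gives acyclicity. It must also carry a hash function that separates \emph{every} distant pair, which gives hashability. These demands arise once for each rank $k$, and meeting the demand for one rank enlarges the group. Lemma~\ref{lem:sep} shows that the quality of the hash function can be kept independent of this enlargement, so the demands can be met one after another.

\section{Acyclicity}\label{sec:acyclic}
Let $\ML$ have rank $d$. When a rank $k\in[1,d]$ is fixed, we call the faces of rank $k$ \emph{vertices}. We write $V(x)$ for the set of vertices below $x$. A family $\MA$ of faces \emph{connects} $u$ and $v$ if there are vertices $u=v_0,\dots,v_n=v$, with $n\ge0$, such that any two consecutive ones lie below a common member of $\MA$.

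\begin{defn}[Acyclicity]
Let $N\ge3$. The lattice is \emph{$N$-acyclic} if the following holds for every $k$, every face $x$ and all $u,v\in V(x)$. Whenever a family $\MA$ of at most $N$ faces connects $u$ and $v$, so does $\{y\wedge x:y\in\MA\}$.
\end{defn}

\begin{lemma}\label{lem:basic}
Let $\ML$ be $N$-acyclic.
\begin{enumerate}[label=(\alph*)]
\item If $|\MA|<N$ and both $\MA\cup\{p\}$ and $\MA\cup\{p'\}$ connect $u$ and $v$, then so does $\MA\cup\{p\wedge p'\}$.
\item There is no crown of length at most $N$.
\item The meet of any nonempty set of faces is the meet of at most two of them. The same holds for joins.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We may assume that $\MA$ does not connect $u$ and $v$. Then it connects $u$ to some $u'\le p$ and $v$ to some $v'\le p$. So $\MA\cup\{p'\}$ connects $u'$ and $v'$, and we apply acyclicity with $x=p$.

(b) Take a shortest crown, of length $n\le N$. Suppose $z_i,z_j$ are not consecutive and $z_i\wedge z_j$ is not below every $z_l$. Take a maximal arc of faces $z_l$ that are not above $z_i\wedge z_j$, and add its two neighbors. Together with the intervening $a_l$ and with $z_i\wedge z_j$, they form a shorter crown, which is impossible. So any two non-consecutive $z_i,z_j$ meet in $c:=\bigwedge_lz_l$. In particular $z_n\wedge z_1\wedge z_2=c$, and this also holds when $n=3$.

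Put $k=\rk c+1$. Since $z_{i-1}\wedge z_i>c$, there is a vertex $v_i\le z_{i-1}\wedge z_i$. The faces $z_2,\dots,z_n$ connect $v_2$ and $v_1$. Among their meets with $z_1$, only $z_1\wedge z_2$ and $z_1\wedge z_n$ have vertices. These two contain $v_2$ and $v_1$ respectively, and they share no vertex. This contradicts acyclicity.

(c) Take a minimal subset with the same meet, and suppose it has three distinct members. These three, with the three meets obtained by omitting one of them, form a crown. The argument for joins is dual.
\end{proof}

For the rest of this section, fix $k$ and assume that $\ML$ is $T^3$-acyclic, where $T\ge1000$.

A \emph{window} is a set of vertices of the form $[a,z]=\{v:a\le v\le z\}$. By Lemma~\ref{lem:basic}(c), an intersection of windows is a window and equals the intersection of at most four of them.

A \emph{path} of length $n$ is a sequence of vertices $v_0,\dots,v_n$. Its $i$th step has \emph{span} $v_{i-1}\vee v_i$ and \emph{window} $[v_{i-1}\wedge v_i,v_{i-1}\vee v_i]$. For $k\le\ell\le d$, it is an \emph{$\ell$-path} if all its spans have rank at most $\ell$. Let $\dist_\ell$ be the length of a shortest $\ell$-path between two vertices, or between two sets of vertices. It is $\infty$ if there is no such path. Note that $\dist_d(u,v)\le1$ for all vertices $u,v$.

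\begin{lemma}[Tree models]\label{lem:tree}
Let $S$ be a set of faces with $3\le|S|\le30T$. There are a tree $\MT$ with at most $|S|^2$ nodes, each labeled by a vertex, and nonempty subtrees $\MT_x$ for $x\in S$, such that:
\begin{enumerate}[label=(\roman*)]
\item every label in $\MT_x$ is comparable with $x$;
\item if $x\le x'$, then $\MT_x$ and $\MT_{x'}$ intersect. Moreover, $\MT_{x'}\subset\MT_x$ if $\rk x'\le k$, and $\MT_x\subset\MT_{x'}$ if $\rk x\ge k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Close $S\cup\{\bot,\top\}$ under meets. By Lemma~\ref{lem:basic}, the result has at most $|S|^2\le T^3$ elements, and in the induced order it is a lattice without crowns. By Theorem~\ref{thm:KR}, we can build it from $\{\bot,\top\}$ one element at a time, through sublattices. Each new element $x$ therefore has a greatest earlier element $p<x$ and a least earlier element $p'>x$.

Start with a single node, which forms both $\MT_\bot$ and $\MT_\top$. If $\rk p'\le k$, put $\MT_x=\MT_{p'}$. If $\rk p\ge k$, put $\MT_x=\MT_p$. Otherwise, attach a new leaf to a node of $\MT_p\cap\MT_{p'}$, and label it by the vertex of a maximal chain through $p,x,p'$. Let $\MT_x$ consist of this leaf, and add the leaf to $\MT_{x'}$ for every earlier $x'$ with $x'\le p$ or $x'\ge p'$. By (ii), these subtrees contain the node of attachment, so they remain connected. Each of the three operations preserves (i) and (ii).
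\end{proof}

A \emph{tree model} of some faces, windows and paths is the tree of Lemma~\ref{lem:tree} for the following set $S$: the faces, the endpoints of the windows, and the vertices and endpoints of step windows of the paths. A path of length $n\ge1$ contributes at most $4n$ faces. A nonempty window $W=[a,z]$ is represented by the subtree $\MT_W=\MT_a\cap\MT_z$. Its labels lie in $W$, and it contains $\MT_v$ for every $v\in W\cap S$. In particular, disjoint windows have disjoint subtrees.

Consecutive steps of a modeled path have intersecting subtrees. This gives the following fact, which we use repeatedly.
\begin{quote}
$(\ast)$ Suppose a path from $u$ to $v\ne u$ is modeled. Then every edge of the tree path from a node of $\MT_u$ to a node of $\MT_v$ lies in the subtree of some step window. So the join of the two labels of this edge is below the span of that step.
\end{quote}

\begin{lemma}[Gates]\label{lem:gate}
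Let $W$ be a nonempty window disjoint from $V(y)$. There is a vertex $u\in W$, called a \emph{gate} of $y$ in $W$, with the following property. For every $\ell$-path of length $n\le T$ from $V(y)$ to $W$, every vertex $v$ of the path has $\dist_\ell(u,v)\le n$.
\end{lemma}
\begin{proof}
For each path of length at most $T$ from $V(y)$ to $W$, let $I$ be its first step window that meets $W$. It suffices to find a vertex in all the windows $I\cap W$, and hence in any four of them. Model $y$, $W$, the four paths, and one vertex of each $I\cap W$. The subtree $\MT_y$ and the subtrees of the earlier step windows have a connected union, which is disjoint from $\MT_W$. Each $\MT_I$ meets both this union and $\MT_W$. So each $\MT_I$ contains the node of $\MT_W$ nearest to $\MT_y$, and the label of that node is the required vertex.
\end{proof}

The next lemma extracts an exact object from approximate knowledge of two distant locations. Fix $\ell$, and fix $t\ge1$ with $100dt\le T$. For $1\le s\le10d$, call a window $I$ \emph{$s$-admissible} for a vertex $u$ and a window $W$ if:
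\begin{itemize}
\item $\dist_\ell(u,I)\le st$; and
\item there are windows $I=J_0,J_1,\dots,J_s=W$, with consecutive ones intersecting, such that $\dist_\ell(u,J_i)>(20d-s)t$ for all $i\ge1$.
\end{itemize}
Let $G^\ell_s(u,W)$ be the intersection of all $s$-admissible windows.

\begin{lemma}[Bridges]\label{lem:bridge}
Suppose $\dist_\ell(u,u')\le t$, $W\cap W'\ne\emptyset$, and $\dist_\ell(\{u,u'\},W\cup W')>20dt$. Then each $G^\ell_s(u,W)$ is nonempty, and it lies in every window that contains $u$ and meets $W$. For uniformly random $s\in\{2,\dots,10d-1\}$, we have $G^\ell_s(u,W)=G^\ell_s(u',W')$ with probability at least $3/4$.
\end{lemma}
\begin{proof}
A window that contains $u$ and meets $W$ is admissible, which gives the containment. For nonemptiness, take four admissible windows. Model them together with their paths from $u$, their windows $J_i$, and a vertex in each $J_i\cap J_{i+1}$. The subtrees of $u$ and of the steps have a connected union, with labels within distance $st$ of $u$. The subtrees of the $J_i$ with $i\ge1$ also have a connected union, with labels at distance more than $st$ from $u$. Each of the four windows meets both unions, so it contains the tree path between them.

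A window that is $s$-admissible for either of the pairs $(u,W)$ and $(u',W')$ is $(s+1)$-admissible for both. Hence $G^\ell_s(u,W)$ and $G^\ell_s(u',W')$ both lie between $G^\ell_{s+1}(u,W)$ and $G^\ell_{s-1}(u,W)$. A decreasing sequence of nonempty windows $G$ changes at most $d$ times, because each change lowers $\rk\bigvee G-\rk\bigwedge G$. So at most $2d$ values of $s$ fail.
\end{proof}

Finally we study the faces that a path cannot avoid. Fix $\ell>k$ and a number $\tau$. For a face $F$ of rank $\ell$, let $d_F(u,v)$ be the length of a shortest $\ell$-path from $u$ to $v$ that does not have $F$ as a span. This satisfies the triangle inequality. For each ordered pair of vertices at finite distance, fix a shortest $\ell$-path between them, called the \emph{reference path}. When $\dist_\ell(u,v)\le\tau$, define
\[
B(u,v):=\{F:\rk F=\ell,\ d_F(u,v)>\tau\}.
\]
These faces are spans of the reference path from $u$ to $v$, and we order them by their first appearance on it.

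\begin{lemma}[Bottlenecks]\label{lem:bottle}
Suppose $t\ge1000m^4$, $t^{31}\le T$ and $\tau\in[t^5,t^6]$. Let $u_1,\dots,u_m$ be distinct vertices with $\dist_\ell(u_i,u_j)\le t$ for all $i,j$. Write $B_{ij}=B(u_i,u_j)$.
\begin{enumerate}[label=(\alph*)]
\item There is a tree $\MT'$ with nodes $o_1,\dots,o_m$, some of whose other nodes are distinct faces of rank $\ell$, such that:
\begin{itemize}
\item if $F$ is not on the path from $o_i$ to $o_j$, then $d_F(u_i,u_j)\le t^3$;
\item if $o_i=o_j$, then $\dist_{\ell-1}(u_i,u_j)\le t^3$;
\item the order of $B_{ij}$ is its order along the path from $o_i$ to $o_j$;
\item each face in $\MT'$ is the join of two vertices of the window $[\bigwedge_iu_i,\bigvee_iu_i]$.
\end{itemize}
\item Any $u_i,u_j$ are joined by an $\ell$-path of length at most $t^{15}$ whose spans of rank $\ell$ lie in $B_{ij}$.
\item Any three of the $u_i$ have a \emph{center}. This is a vertex $c$ in the smallest window containing them, with the following property for each ordering $i,j,l$ of the three indices: $c$ is joined to $u_i$ by an $\ell$-path of length at most $t^{15}$ whose spans of rank $\ell$ lie in $B_{ij}\cap B_{il}$.
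\end{enumerate}
\end{lemma}
\begin{proof}
(a) Model the reference paths and the window $[\bigwedge_iu_i,\bigvee_iu_i]$. The tree has at most $t^3$ nodes. Choose $o_i\in\MT_{u_i}$, and keep only the subtree spanned by these nodes. Its labels lie in the window. By $(\ast)$, the labels between $o_i$ and $o_j$ form an $\ell$-path.

Color an edge by the join $F$ of its labels if this join has rank $\ell$. By $(\ast)$, such an edge lies in $\MT_F$. No edge of $\MT_F$ has a color other than $F$. So after the uncolored edges are contracted, each color class is a subtree. Replace its edges by a star with a new central node $F$, and call the result $\MT'$. The faces between $o_i$ and $o_j$ in $\MT'$ are the colors between them in the model. This proves everything except the statement about order.

Suppose $F$ precedes $F'$ between $o_i$ and $o_j$. Consider the spans of the reference path up to the first appearance of $F'$. Their subtrees have a connected union that contains $o_i$ and $\MT_{F'}$. This union therefore contains an edge colored $F$, so $F$ is one of these spans.

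(b), (c) For each pair $i,j$ under consideration, model the reference path. For each of its spans $F\notin B_{ij}$ of rank $\ell$, also model an $\ell$-path of length at most $\tau$ from $u_i$ to $u_j$ that avoids $F$. Include the smallest window containing the vertices. This uses at most $16t^7$ faces, so the tree has at most $t^{15}$ nodes. By $(\ast)$, every color between the nodes chosen for $u_i$ and $u_j$ lies in $B_{ij}$. This gives (b). For (c), take the label of the median of the three nodes.
\end{proof}

\section{Improper private learner for acyclic lattices}\label{sec:learner}
\begin{defn}[Hashability]
A lattice of rank $d$ is \emph{$r$-hashable} if, for all $1\le k\le\ell\le d$, there is a random function $\chi_\ell$ on the faces of rank $k$ such that for all vertices $u,v$ and all faces $y$:
\begin{itemize}
\item if $\dist_\ell(u,v)\le r$, then $\Pr[\chi_\ell(u)\ne\chi_\ell(v)]\le1/100$;
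\item if $\dist_\ell(u,V(y))>r^{2d}$, then $\Pr[\chi_\ell(u)\in\chi_\ell(V(y))]\le3/4$.
\end{itemize}
\end{defn}

Given $\chi_\ell$, define the hypothesis $h_{\ell,u}$ by $h_{\ell,u}(x)=1$ if and only if $\chi_\ell(u)\in\chi_\ell(V(x))$. It accepts every $x\ge u$, and it depends on $u$ only through $\chi_\ell(u)$.

Let $m$ be a large absolute constant, determined in the proof of Lemma~\ref{lem:agree}. Set
\[
J=100m^2d,\qquad t_1=\max\{10^{9d},2^{1000m^4}\},\qquad t_{j+1}=t_j^{70d},\qquad T=t_{J+1}.
\]
Then $T=t_1^{(70d)^J}$, so $\log^\star T\le\log^\star d+O(1)$.

\begin{theorem}\label{thm:learner}
Suppose $\ML$ has rank $d$, is $T^3$-acyclic, and is $t_j^{31}$-hashable for all $j\le J$. Then $\MF(\ML)$ has the learner described in Theorem~\ref{thm:main}(1).
\end{theorem}

We first build a weak learner. Let $f$ be the target atom. Let $P^+$ be a distribution on positive examples, that is, on faces above $f$. Let $P^-$ be a distribution on negative examples, and let $\eta\in(0,1)$ be a constant.

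\subsection{Building block: candidate hypotheses}
The weak learner divides its data into \emph{blocks}. A block contains $m$ negative examples $y_1,\dots,y_m$ and $2m+1$ positive samples. The sizes of these samples are $n_1=\lceil200/\eta\rceil$ and $n_{j+1}=10^4mn_j$. Let $Z_j$ be the meet of the $j$th sample.

All blocks share a rank $k$ and a set $\Theta$ of $O(1)$ integers, both computed privately below. They also share the following random choices, which do not otherwise depend on the data:
\begin{itemize}
\item a uniformly random $t\in\{t_1,\dots,t_J\}$, and $\tau=t^\upsilon$ with $\upsilon$ uniform in $[5,6]$;
\item an independent uniform \emph{priority} in $\{1,\dots,t^3\}$ for every face;
\item a uniformly random $s\in\{2,\dots,10d-1\}$;
\item the functions $\chi_\ell$ for $r=t^{31}$.
\end{itemize}
Write $M=r^{2d}=t^{62d}$ and $t'=t^{70d}$.

For $i\le m$, the $i$th \emph{item} of a block consists of the window $W_i=[Z_{2m+2-i},Z_i]$, the example $y_i$, and a gate $u_i$ of $y_i$ in $W_i$. Given the shared parameters, the items are independent. Here and below, choices are made by fixed rules, and objects that do not exist are replaced by defaults. Define
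\[
\lev(i,j):=\min\{\ell\ge k:\dist_\ell(u_i,u_j)\le t\}.
\]
A set of indices \emph{has level $\ell$} if $\lev(i,j)=\ell$ for all its pairs. When $\ell>k$, we use the notation $B_{ij}$ of Lemma~\ref{lem:bottle} for such a set. For an ordered quadruple of distinct indices of some level $\ell>k$, let
\[
Q(i,j,j',i'):=B_{ii'}\cap B_{jj'},\qquad\text{ordered as in }B_{ii'}.
\]
For all other quadruples, $Q$ is empty.

The \emph{statistics} of a block are the numbers $\lev(i,j)$ and the largest priority in each list $Q$, taken to be $0$ if the list is empty. They lie in $\{0,\dots,T\}$. The \emph{candidates} of a block are the following hypotheses.
\begin{enumerate}[label=(C\arabic*)]
\item For each $i$: the hypothesis $h_{u_i}$, and $h_{\ell,u_i}$ for every $\ell\in\Theta\cap[k,d]$.
\item For each $i\ne j$ and $\ell\in\Theta\cap[k,d]$: the hypothesis $h_v$, where $v$ is the first vertex of $G^\ell_s(u_i,W_j)$ in a fixed enumeration.
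\item For each triple of some level $\ell>k$: the hypothesis $h_{\ell-1,c}$, where $c$ is a center of its three gates.
\item For each quadruple and $\theta\in\Theta$: the hypothesis $h_F$, where $F$ is the first face of $Q$ with priority greater than $\theta$.
\end{enumerate}
Each statistic and each candidate is computed from at most four items. We consider the following events.
\begin{enumerate}[label=(E\arabic*)]
\item $W_1\supset\dots\supset W_m\ne\emptyset$, and $P^+(x\not\ge Z_1)\le\eta$.
\item No distance $\dist_\ell(u_i,u_j)$ lies in $(t,t']$.
\item For every triple of some level $\ell>k$, we have $B_{il}\subset B_{ij}\cup B_{jl}$. Also, distinct faces in the sets $B_{ij}$ have distinct priorities.
\item We have $0\in\Theta$. If two statistics computed from disjoint sets of items have values $X<X'$, then $X\le\theta<X'$ for some $\theta\in\Theta$.
\end{enumerate}

\begin{lemma}\label{lem:agree}
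Suppose (E1)--(E4) hold. With probability at least $0.24$ over $s$ and the $\chi_\ell$, two disjoint sets of items produce the same candidate $h$, and $h$ has the following properties. It accepts every $x\ge Z_1$. It rejects either all negative examples, or some $y_j$ whose item belongs to neither set.
\end{lemma}
\begin{proof}
Every vertex of a window $W_i$ is above $f$, so $W_i$ is disjoint from $V(y_i)$ and the gates exist. We will reach one of two outcomes, each of which proves the lemma.
\begin{itemize}
\item \emph{Exact agreement.} Two disjoint sets of items produce $h_F$ with $f\le F\le Z_1$. This hypothesis rejects all negative examples.
\item \emph{Approximate agreement.} They produce $h_{\ell,v}$ and $h_{\ell,v'}$, where $v\le Z_1$ and $\dist_\ell(v,v')\le r$, and a further item $j$ has $\dist_\ell(v,V(y_j))>M$. By hashability, the two hypotheses coincide and reject $y_j$ with probability at least $0.24$.
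\end{itemize}

By (E2), $\lev(i,l)\le\max\{\lev(i,j),\lev(j,l)\}$. Color each triple $i<j<l$ according to whether $\lev(i,j)$ is greater than, less than, or equal to $\lev(j,l)$. By Ramsey's theorem, if $m$ is large there is a monochromatic set of any desired constant size. Renumber its indices as $1,2,\dots$, preserving their order.

\smallskip\noindent\emph{Case 1: the levels decrease.}
Then $\lev(3,4)<\lev(1,2)=\lev(1,3)$. By (E4), some $\ell\in\Theta$ has $\lev(3,4)\le\ell<\lev(1,3)$. Thus $\dist_\ell(u_3,u_4)\le t$ and $\dist_\ell(u_1,u_3)>t'$. Since $u_3\in W_1$, Lemma~\ref{lem:gate} gives $\dist_\ell(u_3,V(y_1))>M$. So items $3$ and $4$ agree approximately through (C1).

\smallskip\noindent\emph{Case 2: the levels increase.}
Then some $\ell\in\Theta$ has $\lev(1,2)\le\ell<\lev(3,4)=\lev(1,4)$. If $\dist_\ell(u_1,V(y_4))>M$, then items $1$ and $2$ agree approximately through (C1).

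Otherwise we claim that $\dist_\ell(u_1,W_4)>M$. If not, an $\ell$-path of length at most $2M$ runs from $V(y_4)$ through $u_1$ to $W_4$. Lemma~\ref{lem:gate} then gives $\dist_\ell(u_1,u_4)\le2M\le t'$, which contradicts (E2) and $\ell<\lev(1,4)$. So Lemma~\ref{lem:bridge} applies to $(u_1,W_4)$ and $(u_2,W_5)$. With probability at least $3/4$, these pairs produce the same vertex of $W_1$ in (C2). This is exact agreement.

\smallskip\noindent\emph{Case 3: the levels are equal.}
Let $n$ be the last index. For $1<i<j<n$ we have $\lev(i,j)=\lev(j,n)=\lev(2,j)=\lev(1,2)$. Discard the first and last indices and renumber. The remaining set has some level $\ell$. If $\ell=k$, the gates coincide, and we have exact agreement through (C1). So assume $\ell>k$.

For a face $F$ of rank $\ell$, say that $F$ \emph{splits} $i$ and $j$ if $F\in B_{ij}$. By (E3), not being split by $F$ is an equivalence relation. Set the indices $1$ and $2$ aside.

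\smallskip\noindent\emph{Case 3a: among some six remaining indices, no face splits two disjoint pairs.}
On these six indices, each face either splits nothing or isolates exactly one index. Divide them into triples $\{i,j,l\}$ and $\{i',j',l'\}$, with centers $c$ and $c'$. By Lemma~\ref{lem:bottle}, there is an $\ell$-path from $c$ through $u_i$ and $u_{i'}$ to $c'$, of length at most $3t^{15}$, whose spans of rank $\ell$ all isolate $i$ or $i'$. There is a second such path for $j$ and $j'$. The two paths have no common span of rank $\ell$. Modeling both and using $(\ast)$, we get $\dist_{\ell-1}(c,c')\le(24t^{15})^2\le r$.

Since $\dist_{\ell-1}(u_1,u_2)>t'$, some $p\in\{1,2\}$ has $\dist_{\ell-1}(u_p,c)>M$. The center $c$ lies in $W_p$, so Lemma~\ref{lem:gate} gives $\dist_{\ell-1}(c,V(y_p))>M$. The two triples therefore agree approximately through (C3).

\smallskip\noindent\emph{Case 3b: among every six remaining indices, some face splits two disjoint pairs.}
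Take the tree $\MT'$ of Lemma~\ref{lem:bottle}(a) for the remaining indices. The nodes $o_i$ are distinct by (E2), and every face $F$ in $\MT'$ satisfies $f\le F\le Z_1$. A face that splits $i$ and $j$ lies between $o_i$ and $o_j$. If there are enough indices, then the subtree spanned by the $o_i$ contains one of two configurations. One is a node of degree at least $12$. The other is a path through $40$ nodes, each of which is some $o_i$ or a branching node.

In the first configuration, choose indices in $12$ different branches, and divide them into two groups of six. Paths between disjoint pairs meet only at the central node. So this node is a face $F$, and each group contains a quadruple with $Q=\{F\}$. We have exact agreement through (C4) with $\theta=0$.

In the second configuration, call the $40$ nodes $c_1,\dots,c_{40}$, in order, and call the path from $c_1$ to $c_{40}$ the \emph{spine}. Choose and rename indices so that $c_j$ is the node of the spine nearest to $o_j$. A face on the spine splits no two indices attached strictly on the same side of it. So it splits either all pairs attached strictly on opposite sides, or none. Call it \emph{essential} if there are such pairs and it splits them. We record two facts.
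\begin{itemize}
\item For $i<j<j'<i'$, the list $Q(i,j,j',i')$ consists of the essential faces strictly between $c_j$ and $c_{j'}$, possibly together with $c_j$ or $c_{j'}$ if they are essential. It is ordered along the spine.
\item There is an essential face between $c_j$ and $c_{j+5}$, inclusive. Indeed, a face that splits two disjoint pairs among these six indices lies on this part of the spine. At least one of the two pairs has no index attached at that face.
\end{itemize}
Hence $Q(10,11,19,20)$ and $Q(21,22,30,31)$ are nonempty and disjoint. Their largest priorities differ by (E3). Reversing the spine if necessary, assume that the first is smaller. By (E4), some $\theta\in\Theta$ is at least the first and less than the second. The first essential face after $c_{11}$ with priority greater than $\theta$ then lies between $c_{19}$ and $c_{30}$, inclusive. It is selected in (C4) by both of the disjoint quadruples $(1,12,32,39)$ and $(2,13,33,40)$. This is exact agreement.
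\end{proof}

\subsection{Building block: a private weak learner}
Let $\gamma=10^{-4}m^{-8}$. The algorithm \texttt{WeakLearn} uses fresh blocks for every call to Proposition~\ref{prop:tools}, and each block contributes one entry to that call.
\begin{enumerate}
\item Estimate the distribution function of $\rk Z_{m+1}$ to within $\gamma$. Let $k$ be the first rank at which the estimate reaches $1/2$.
\item Draw the shared random choices.
\item Estimate the distribution function of each statistic to within $\gamma$. Let $\Theta$ consist of $0$ and, for each estimate and each multiple of $\gamma$ in $(0,1]$, the first point at which the estimate reaches that multiple.
\item Let each of $O(\log(1/\delta))$ blocks choose one of its candidates uniformly at random. Apply Proposition~\ref{prop:tools}(b) to these hypotheses, with a sufficiently small constant threshold. Output a uniformly random member of the resulting list.
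\end{enumerate}

\begin{lemma}\label{lem:weak}
\texttt{WeakLearn} is $(\ep,\delta)$-differentially private with respect to changing one block, and it uses $\log^\star d\cdot\polylog(\log^\star d/\delta)$ blocks. There are constants $c_0,c_1>0$, independent of $\eta$, $d$ and $\delta$, such that with probability at least $c_1$ its output $h$ is \emph{good}, meaning that
\[
P^+(h=-1)\le\eta\qquad\text{and}\qquad P^-(h=-1)\ge c_0.
\]
\end{lemma}
\begin{proof}
Each block enters only one private call, which gives privacy. The number of blocks follows from Proposition~\ref{prop:tools}. We next bound the failure probabilities of (E1)--(E4) for a fresh block. All the estimates in steps 1 and 3 are accurate except with probability $0.001$.

By Lemma~\ref{lem:basic}(c), among $n+1$ faces at most two fail to lie above the meet of the others. So a fresh positive example fails to lie above $Z_j$ with probability at most $2/n_j$. This gives
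\[
\Pr[Z_{j+1}\not\le Z_j]\le\frac{2n_j}{n_{j+1}}=\frac2{10^4m}.
\]
By Markov's inequality, it also gives the second part of (E1) with probability at least $0.99$. The events $\rk Z_{m+1}\ge k$ and $\rk Z_{m+1}\le k$ each have probability at least $1/4$. By independence, each of the events $\rk Z_m<k$ and $\rk Z_{m+2}>k$ then has probability at most $8/(10^4m)$. In total, (E1) fails with probability at most $0.02$.

There are at most $m^2d$ distances in (E2), and they do not depend on $t$. Each rules out at most one of the $J$ choices of $t$. So (E2) fails with probability at most $0.01$.

For (E3), a violation by $i,j,l$ and $F$ means that
\[
\max\{d_F(u_i,u_j),d_F(u_j,u_l)\}\le\tau<d_F(u_i,u_l)\le d_F(u_i,u_j)+d_F(u_j,u_l).
\]
Only the at most $t$ spans of one reference path can play the role of $F$. If one of the two summands is at most $t^3$, then $\tau$ lies in a fixed interval of length $t^3$, which has probability at most $t^{-2}$. Otherwise all three values exceed $t^3$, so $F$ is the median of $o_i,o_j,o_l$ in $\MT'$. There is at most one such $F$, and it confines $\tau$ to an interval $[x,2x)$, which has probability at most $1/\log_2t$. Two relevant priorities coincide with probability at most $m^4/t$. Summing over triples, (E3) fails with probability at most $0.01$.

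An interval that contains no point of $\Theta$ has mass at most $3\gamma$ under each statistic. Statistics computed from disjoint sets of items are independent. Conditioning on $X'$ therefore shows that a given pair of them violates (E4) with probability at most $3\gamma$. So (E4) fails with probability at most $0.01$.

The number of candidates is at most an absolute constant $C$. Put $c_0=1/(100Cm)$. A candidate is independent of every $y_j$ outside its items. So with probability at least $0.99$, no candidate with $P^-(h=-1)<c_0$ rejects such a $y_j$. By Lemma~\ref{lem:agree}, two disjoint sets of items produce the same good candidate with probability at least $0.94\cdot0.24-0.01>1/5$.

Given the outcome of steps 1--3, let $p_I(h)$ be the probability that the items in $I$ produce $h$. Let $p^\star$ be the largest value of $p_I(h)$ over all $I$ and all good $h$. Then
\[
\frac15\le\mathbb E\sum_{I\cap I'=\emptyset}\ \sum_{h\text{ good}}p_I(h)\,p_{I'}(h)\le3^mC\,\mathbb E[p^\star].
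\]
So with constant probability, some good $h$ is chosen by each block of step 4 with constant probability. Step 4 then outputs $h$ with constant probability.
\end{proof}

\subsection{Overall algorithm}
\begin{proof}[Proof of Theorem~\ref{thm:learner}]
We may decrease $\alpha$ so that $\alpha\le\beta$. Put $R=\lceil c_0^{-1}\ln(4/\alpha)\rceil$ and $\eta=\alpha/(4R)$. Start with $g_0\equiv1$. In round $i\le R$, let $P^+$ be the distribution of the positive examples, and let $P^-$ be the distribution of the negative examples that $g_{i-1}$ accepts. Run \texttt{WeakLearn} to obtain $h_i$, and set $g_i=\min\{g_{i-1},h_i\}$.

Each block is filled from its own batch of fresh examples, and is replaced by a default block if the batch has too few examples of either kind. Suppose both kinds have mass at least $\alpha/4$. Then batches of size logarithmic in the number of blocks fill all the blocks with probability at least $1-c_1/2$. So $h_i$ is good with probability at least $c_1/2$.

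If the positive examples have mass less than $\alpha/4$, then the constant $-1$ has error less than $\alpha/4$. Otherwise, as long as the accepted negative examples have mass at least $\alpha/4$, a good round multiplies this mass by at most $1-c_0$. It also adds at most $\eta$ to the mass of the rejected positive examples. So with probability at least $(c_1/2)^R$, some $g_i$ has error at most $\alpha/2$. A constant number of independent repetitions raises this probability to $1-\beta/2$. Finally, apply Proposition~\ref{prop:tools}(c), with parameter $\alpha/2$ and fresh examples, to all the hypotheses $g_i$ and the constant $-1$.

Every example enters exactly one private call, and later calls depend on it only through the output of that call. So the algorithm is $(\ep,\delta)$-differentially private on all inputs.
\end{proof}

\section{Construction of the lattices}\label{sec:construction}
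\begin{theorem}\label{thm:lattice}
For all $d,q\ge2$ and $N\ge4$, there is a $q$-thick, $N$-acyclic lattice of rank $d$ that is $r$-hashable for every $r\ge10^{9d}$ with $r^{3d}\le N$.
\end{theorem}

We build $q$-thick, $N$-acyclic lattices $\ML_1,\dots,\ML_d$, where $\ML_b$ has rank $b$. We start from $\ML_1=\{\bot,\top\}$. In this section $\ML=\ML_b$ is already built, $\ML'=\ML_{b+1}$, and $\Omega$ is the set of facets of $\ML$. For $x\in\ML$, let $Y_x=\{\phi\in\Omega:x\le\phi\}$.

\subsection{Raising the rank}
An \emph{$\Omega$-group} is a group $G$ with generators $s_\phi$, for $\phi\in\Omega$, that satisfy $s_\phi^q=1$. A \emph{letter} is a power of a generator. Distances in $G$ refer to the left-invariant word metric in letters. For $S\subset\Omega$, let $G_S$ be the subgroup generated by the $s_\phi$ with $\phi\in S$. The cosets $\sigma G_S$ are called \emph{standard}; they include single elements.

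The group is \emph{retractable} if, for every $S$, deleting the letters outside $S$ defines an endomorphism $r_S$. In that case $\sigma\in G_S$ if and only if $r_S\sigma=\sigma$. Consequently $G_S\cap G_{S'}=G_{S\cap S'}$, and there is a smallest set $\supp(\sigma)$ with $\sigma\in G_{\supp(\sigma)}$. Also, distances in $G_S$ agree with distances in $G$.

Let $H$ be a finite retractable $\Omega$-group whose generators have order exactly $q$. The faces of $\ML'$ are a new greatest element and the symbols $\langle\sigma,x\rangle$, for $\sigma\in H$ and $x\in\ML$. We identify $\langle\sigma,x\rangle$ with $\langle\sigma',x\rangle$ when $\sigma^{-1}\sigma'\in H_{Y_x}$. We declare $\langle\sigma,x\rangle\le\langle\sigma',x'\rangle$ when $x\le x'$ and $\langle\sigma,x\rangle=\langle\sigma',x\rangle$. This is a well-defined partial order, because $Y_{x'}\subset Y_x$. It has meets, namely
\begin{equation}\label{eq:meet}
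\langle\sigma,x\rangle\wedge\langle\sigma',x'\rangle=\Big\langle\sigma,\ x\wedge x'\wedge\bigwedge\supp(\sigma^{-1}\sigma')\Big\rangle .
\end{equation}
The facets of $\ML'$ correspond to the elements $\sigma\in H$, and the faces below each of them form a copy of $\ML$. For $\phi\in\Omega$, the face $\langle\sigma,\phi\rangle$ lies in exactly $q$ facets. So $\ML'$ is a $q$-thick graded lattice of rank $b+1$.

\subsection{Choosing the group}
Fix $1\le k<b$ and a finite retractable $\Omega$-group $G$. Call the subgroups $G_{Y_v}$, for vertices $v$ of $\ML$, the \emph{links} of rank $k$. Let $\Gamma=\Gamma(G,k)$ be the $\Omega$-group presented by all the relations that hold in these links. It is retractable, and the map $\Gamma\to G$ is an isomorphism on each link. Because of the retraction $r_S$, the subgroup $\Gamma_S$ is presented by those defining relations that use only letters from $S$. Therefore
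\begin{equation}\label{eq:split}
\Gamma_{A\cup B}=\Gamma_A*_{\Gamma_{A\cap B}}\Gamma_B\quad\text{whenever each set }Y_v\cap(A\cup B)\text{ lies in }A\text{ or in }B.
\end{equation}

We use this in two ways. First, suppose $S$ lies in no $Y_v$. By Lemma~\ref{lem:basic}(c), some $\phi,\psi\in S$ have no common vertex, and \eqref{eq:split} applies to $A=S\setminus\{\psi\}$ and $B=S\setminus\{\phi\}$. By induction on $|S|$ and Section~\ref{sec:groups}, $\Gamma$ is residually finite.

Second, let $w$ be any coloring of the vertices of $\ML$ by $0$ and $1$. Let $Y^i$ be the set of facets that have a vertex of color $i$, and let $C_w=Y^0\cap Y^1$. Then \eqref{eq:split} applies to $Y^0\cup Y^1=\Omega$. Call its Bass--Serre tree $\MT_w$. For $\sigma\in\Gamma$ and a vertex $v$, the node
\[
n_w(\sigma,v):=\big(w(v),\ \sigma\Gamma_{Y^{w(v)}}\big)
\]
is an endpoint of the edge $\sigma\Gamma_{C_w}$. It does not change when $\sigma$ is multiplied on the right by an element of $\Gamma_{Y_v}$.

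\begin{defn}[Separators]
An \emph{$(\eta,\mu)$-separator} on a finite retractable group is a random function $\chi$ on the group such that:
\begin{itemize}
\item $\Pr[\chi(\sigma)\ne\chi(\sigma')]\le\eta$ whenever $\sigma$ and $\sigma'$ are at distance $1$;
\item $\Pr[\chi(\sigma)\in\chi(D)]\le1/2$ whenever $D$ is a standard coset at distance more than $\mu$ from $\sigma$.
\end{itemize}
\end{defn}
A separator on $G$ restricts to a separator on each $G_S$. The point of the next lemma, proved in Appendix~\ref{app:sep}, is that $\mu'$ does not depend on $Q$ or on $G$.

\begin{lemma}\label{lem:sep}
Suppose that, for each of finitely many pairs $(\eta,\mu)$, every link of rank $k$ has an $(\eta,\mu)$-separator. Then every map from $\Gamma$ onto a finite group $Q$ factors through a finite retractable quotient that has a $(4^{|\Omega|}\eta,\mu')$-separator for each of these pairs. Here $\mu'$ depends only on $\eta$, $\mu$ and $|\Omega|$.
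\end{lemma}

\begin{lemma}\label{lem:group}
We can choose $H$ so that, for every $1\le k<b$, there is a number $\mu_k$ with the following properties. Here $\Gamma=\Gamma(H,k)$, and $D_k$ is the largest order of a link of rank $k$.
\begin{enumerate}[label=(G\arabic*)]
\item A product of at most $N+1$ elements of links that is trivial in $H$ is trivial in $\Gamma$.
\item $H$ has an $(\eta_k,\mu_k)$-separator, where $\eta_k=1/(2N|\ML|D_k)$.
\item There is a finite retractable quotient $\Gamma\to P$ that is injective on the ball of radius $\mu_k$, such that the following holds for every coloring $w$. The parity vector $\pty_w$ on $\MT_w$, taken with respect to $\ker(\Gamma\to P)$, is preserved by $\ker(\Gamma\to H)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Start with $G=(\mathbb Z/q)^\Omega$. For $k=b-1,\dots,1$ in turn, we replace $G$ by a quotient of $\Gamma(G,k)$ that maps onto $G$, using Lemma~\ref{lem:sep}. The final group is $H$. Stage $k$ leaves the links of rank $k$ unchanged. So do the later stages, since each such link lies in a link of every smaller rank. Hence $\Gamma(H,k)$ and $D_k$ are known when stage $k$ begins.

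At that time, the constant function is a $(4^{-k|\Omega|}\eta_k,D_k)$-separator on each link of rank $k$. We include this pair in the application of Lemma~\ref{lem:sep} at stage $k$, and carry the resulting separator through the $k-1$ later stages. This yields (G2). The radius $\mu_k$ depends only on $\eta_k$, $D_k$, $k$ and $|\Omega|$, so it too is known when stage $k$ begins.

We may therefore choose $P$ at stage $k$, by residual finiteness. (Any finite quotient factors through a finite retractable one: intersect the preimages of its kernel under all the $r_S$.) Now (G1) asks that $\ker(\Gamma\to H)$ avoid a finite set of nontrivial elements. Property (G3) asks that it lie in finitely many subgroups of finite index. Choose a finite quotient $Q$ that maps onto $G$ and whose kernel satisfies both conditions, and apply Lemma~\ref{lem:sep} to it. Later stages only shrink the kernel.
\end{proof}

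\subsection{Verifying acyclicity}
\begin{lemma}
The lattice $\ML'$ is $N$-acyclic.
\end{lemma}
\begin{proof}
The condition is trivial if the two vertices coincide, or if the greatest element of $\ML'$ is the given face or belongs to the family. So we may assume $k<b$. After translating by $H$, the given face is $\langle1,x\rangle$, and the two vertices are $\langle1,v_0\rangle$ and $\langle1,v_n\rangle$. Take a shortest connection between them. It uses distinct faces $\langle\sigma_i,x_i\rangle$, for $1\le i\le n\le N$, and vertices $\langle\sigma_i,v_i\rangle=\langle\sigma_{i+1},v_i\rangle$, for $0\le i\le n$. Here $\sigma_0=\sigma_{n+1}=1$ and $v_{i-1},v_i\le x_i$.

Lift each $\sigma_i^{-1}\sigma_{i+1}\in H_{Y_{v_i}}$ to $\Gamma_{Y_{v_i}}$, and let $\tilde\sigma_i$ be the partial products. By (G1), $\tilde\sigma_{n+1}=1$.

For each $i$, choose any $p_i\in\{x_i\}\cup\supp(\sigma_i)$. We claim that $p_1,\dots,p_n$ connect $v_0$ and $v_n$ in $\ML$. If not, give color $0$ to the vertices that they connect to $v_0$, and color $1$ to the rest. Under this coloring $w$, every $p_i$ is monochromatic. The nodes $n_w(\tilde\sigma_i,v_i)$, for $0\le i\le n$, lead from one endpoint of the edge $\Gamma_{C_w}$ to the other. The $i$th move stays in place if $w(v_{i-1})=w(v_i)$, and crosses the edge $\tilde\sigma_i\Gamma_{C_w}$ otherwise. Since $\MT_w$ is a tree, some move crosses the edge $\Gamma_{C_w}$. For that $i$, the face $x_i$ has both colors and $\supp(\sigma_i)\subset C_w$. So $p_i$ has both colors, a contradiction.

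Apply Lemma~\ref{lem:basic}(a) repeatedly, to one index $i$ at a time. It follows that the faces $x_i\wedge\bigwedge\supp(\sigma_i)$ connect $v_0$ and $v_n$. By acyclicity of $\ML$, so do their meets with $x$. By \eqref{eq:meet}, this is the required statement.
\end{proof}

\subsection{Verifying hashability}
The lattices $\ML_1,\dots,\ML_d$ are now defined. Fix $k$. We begin with a weak form of separation.

\begin{lemma}\label{lem:color}
For $k<b\le d$, there is a random $2$-coloring of the vertices of $\ML_b$ with the following property. Any two facets without a common vertex are monochromatic, with opposite colors, with probability at least $8^{k-b}$.
\end{lemma}
\begin{proof}
For $b=k+1$ the facets are the vertices, and we color them independently. Given the coloring $w$ of $\ML$, assign an independent uniform bit to every pair $(i,\sigma H_{Y^i})$. Color $\langle\sigma,v\rangle$ by the bit of $(w(v),\sigma H_{Y^{w(v)}})$.

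Suppose the facets $\sigma,\sigma'$ have no common vertex. By \eqref{eq:meet} and Lemma~\ref{lem:basic}(c), two members of $\supp(\sigma^{-1}\sigma')$ have no common vertex. If $w$ makes them monochromatic with opposite colors, then $\sigma H_{Y^i}\ne\sigma'H_{Y^i}$ for both $i$. The four relevant bits are then independent, and they have the desired pattern with probability $1/8$.
\end{proof}

\begin{lemma}\label{lem:facet}
Let $k<b<d$ and $\zeta\in[1/N,1/4]$, and put $L=600\cdot64^d/\zeta$. There is a random function $\xi$ on the vertices of $\ML'$ such that:
\begin{itemize}
\item on each facet, $\xi$ is constant with probability at least $1-\zeta$;
\item if the facets $\sigma$ and $\sigma'$ share a value of $\xi$ with probability more than $3/4$, then $\sigma^{-1}\sigma'$ is a product of at most $L$ elements of links of rank $k$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $p=8^{-d}$ and $\nu=10/p$. The function $\xi$ has $\nu+1$ independent components. For the first, fix a facet above each vertex, and evaluate the separator $\chi$ of (G2) on that facet. With probability at least $1-|\ML|D_k\eta_k\ge1-\zeta/2$, all vertices of a given facet $\sigma$ receive the value $\chi(\sigma)$.

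For each other component, draw a coloring $w$ of $\ML$ from Lemma~\ref{lem:color}. Select each coordinate of $\pty_w$ independently with probability $\zeta/(2\nu)$. Map $\langle\sigma,v\rangle$ to the selected coordinates of $\pty_w(n_w(\tilde\sigma,v))$, where $\tilde\sigma\in\Gamma$ lifts $\sigma$. This is well defined by (G3). On a facet, the parity vector varies in at most one coordinate. The first assertion follows.

If $\sigma$ and $\sigma'$ are at distance more than $\mu_k$, they share a value with probability at most $1/2+\zeta\le3/4$. So suppose that a shortest word for $\sigma^{-1}\sigma'$ has length at most $\mu_k$. It is also a shortest word in $\Gamma$. Cut it greedily into maximal segments, each with all its letters in a single $Y_v$. Suppose there are $n>L$ segments. By Lemma~\ref{lem:basic}(c), any two consecutive segments contain two letters whose facets have no common vertex. This gives $n'=\lfloor n/2\rfloor$ such pairs, in disjoint parts of the word.

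Let $X$ count the pairs that $w$ makes monochromatic with opposite colors. Then $\mathbb EX\ge pn'$ and $X\le n'$. So with probability at least $p/2$ we have $X\ge pn'/2\ge10\nu/\zeta$. This happens for one of the $\nu$ colorings except with probability $e^{-5}$. Fix such a coloring $w$.

The word splits into at least $X+1$ pieces that lie alternately in $\Gamma_{Y^0}$ and $\Gamma_{Y^1}$, and each piece has a letter outside $C_w$. No piece represents an element of $\Gamma_{C_w}$, since otherwise $r_{C_w}$ would shorten the word. So the word traces a geodesic in $\MT_w$, with at least $X$ edges strictly between the edges of the two facets. The edges of this geodesic give distinct coordinates of $\pty_w$. Indeed, a subword lies in $P_{C_w}$ only if it equals its retraction in $P$, and by (G3) it then does so in $\Gamma$.

Hence there are $X$ coordinates in which every vertex of $\sigma$ differs from every vertex of $\sigma'$. One of them is selected except with probability $e^{-5}$. So the two facets share a value with probability at most $2e^{-5}$.
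\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
Only hashability remains. Fix $k\le\ell\le d$, put $\zeta=1/(100dr)$, and let $L$ be as in Lemma~\ref{lem:facet}. Then $2L+1\le r^2$. For $b=\ell,\dots,d$, we construct a random function $\chi$ on the vertices of $\ML_b$ such that:
\begin{enumerate}[label=(\roman*)]
\item on each face of rank at most $\ell$, it is constant with probability at least $1-b\zeta$;
\item if $\Pr[\chi(v)\in\chi(V(x))]>3/4$, then $\dist_\ell(v,V(x))\le r^{2b}$.
\end{enumerate}
For $b=d$, this gives hashability by a union bound along a path. For $b=\ell$, take a constant function. If $\ell=k$, take the identity function for every $b$. So assume $k<\ell\le b$, and let $\chi$ be given on $\ML=\ML_b$.

For a vertex $v$ of $\ML$, let $S_v=\{\phi\in\Omega:\chi(v)\in\chi(V(\phi))\}$. This set contains $Y_v$, and it depends on $v$ only through $\chi(v)$. With $\xi$ from Lemma~\ref{lem:facet}, define
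\[
\chi'(\langle\sigma,v\rangle):=\big(\xi(\langle\sigma,v\rangle),\ \chi(v),\ \sigma H_{S_v}\big).
\]
Property (i) is immediate. Property (ii) is trivial for the greatest element of $\ML'$.

Suppose that $\chi'(\langle\sigma,v\rangle)$ occurs below $\langle\sigma',x\rangle$ with probability more than $3/4$. Write $\Delta=\supp(\sigma^{-1}\sigma')$ and $\rho=r^{2b}$. Whenever this event occurs, $\chi(v)$ occurs below $x$ and below every $\phi\in\Delta$. By induction, $V(x)$ and all these sets $V(\phi)$ are within distance $\rho$ of $v$. By Lemma~\ref{lem:facet}, $\sigma^{-1}\sigma'=\kappa_1\cdots\kappa_n$ with $n\le L$ and $\kappa_i\in H_{Y_{v_i}}$. Applying $r_\Delta$ and dropping trivial factors, we may assume that $\kappa_i\in H_{\Delta_i}$, where $\Delta_i=Y_{v_i}\cap\Delta$ is nonempty.

By Lemma~\ref{lem:basic}(c), $\bigwedge\Delta_i=\phi\wedge\psi$ for some $\phi,\psi\in\Delta_i$. Take $\ell$-paths of length at most $\rho$ from $v$ to $V(\phi)$ and to $V(\psi)$. Their spans, together with $\psi$, connect the end of the first path to $v_i$, and both of these vertices lie below $\phi$. Since $2\rho+1\le N$, acyclicity applies with the face $\phi$. It shows that the spans alone connect the end of the first path to some vertex $v_i'\le\phi\wedge\psi$. Every vertex below one of the spans is within distance $\rho$ of $v$, so $\dist_\ell(v,v_i')\le\rho$.

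Since $\kappa_i\in H_{Y_{v_i'}}$, the facets $\sigma\kappa_1\cdots\kappa_{i-1}$ and $\sigma\kappa_1\cdots\kappa_i$ share their copy of $v_i'$. So their copies of $v$ are within distance $2\rho$. Altogether, the distance from $\langle\sigma,v\rangle$ to $V(\langle\sigma',x\rangle)$ is at most $(2L+1)\rho\le r^{2b+2}$.
\end{proof}

\section{Lower bounds for proper learning and sanitization}\label{sec:lower}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the lattice $\ML$ of Theorem~\ref{thm:lattice} with $q=100d$ and $N=T^3$, and let $\MF_d=\MF(\ML)$. Since $(t_J^{31})^{3d}\le T^3$, Theorem~\ref{thm:learner} gives part (1).

Three shattered examples, or three shattered concepts, would give a crown of length $3$. So both VC dimensions are at most $2$. Next, consider the online learner that predicts $1$ exactly on the faces above the meet of the positive examples seen so far. Each of its mistakes lowers the rank of this meet. Since the Littlestone dimension is the optimal mistake bound, it is at most $d$.

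For part (2), suppose $n<d$. Choose a uniformly random maximal chain $\bot=x_0<x_1<\dots<x_d=\top$. Let the examples be uniform on $x_1,\dots,x_n$, with target $h_{x_1}$, so that all labels are positive. If the learner outputs $h_f$ with error less than $1$, then $f\le x_n$. The least $j$ with $f\le x_j$ then satisfies $1\le j\le n$ and
\begin{equation}\label{eq:reveal}
x_j=x_{j-1}\vee f.
\end{equation}

Fix $j$. Condition on the other faces of the chain and on the ranks of the sampled examples. Let $n_j$ be the number of examples of rank $j$. By thickness, $x_j$ is uniform on $q$ faces. If those $n_j$ examples are replaced by a fixed example, the output becomes independent of $x_j$, so \eqref{eq:reveal} has probability at most $1/q$. By $n_j$ applications of privacy, its probability on the true sample is at most $e^{n_j}(1/q+\delta)$, where $\delta=1/(100n)$. The variable $n_j$ is binomial with mean $1$, so $\mathbb E\,e^{n_j}\le e^{e-1}<6$. Summing over $j$, the learner succeeds with probability at most $6n(1/q+\delta)\le0.12$, a contradiction.
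\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:san}]
Suppose $n<d$. Run the sanitizer on the positive examples $x_1,\dots,x_n$ from the preceding proof, and let $h_f$ minimize the estimated error. With probability at least $1/2$, the empirical error of $h_f$ is at most $2/3$, so \eqref{eq:reveal} holds for some $j\le n$. The preceding argument, with $n_j=1$, bounds the probability of this event by $en(1/q+\delta)<0.06$, a contradiction.
\end{proof}

\section{Conclusions}\label{sec:conclusion}
Under approximate privacy, improper learning, proper learning and sanitization are possible for the same binary classes. We have shown that the first can nevertheless be cheaper than the other two by a tower. Several questions remain.
\begin{enumerate}
\item \textbf{Smaller classes.} Our lattices are enormous, because each step takes iterated covers. How large can the gap be for classes whose size is an elementary function of $d$?
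\item \textbf{The height of the tower.} Is $\log^\star\mathrm{gap}(n)$ linear in $n$? Our loss comes from estimating quantiles and from filling the blocks.
\item \textbf{Simple hypotheses.} Our learner outputs conjunctions of hash-based hypotheses. Can the gap survive if the improper learner must use hypotheses from a class of bounded VC dimension?
\end{enumerate}

\appendix
\section{Proof of Lemma~\ref{lem:sep}}\label{app:sep}
We prove the statement for each $\Gamma_S$, by induction on $|S|$, with $|S|$ in place of $|\Omega|$. If $S$ lies in some $Y_v$, then $\Gamma_S$ is finite and we use $\Gamma_S$ itself. Otherwise $\Gamma_S=\Gamma_A*_{\Gamma_C}\Gamma_B$, where $A$ and $B$ are proper subsets of $S$ and $C=A\cap B$. We show that parameters $(\eta,\mu)$ for $A$ and $B$ give parameters $(4\eta,2^{1/\eta+2}\mu)$ for $S$. We may assume that $Q$ is retractable.

\paragraph{The group.}
By induction, choose a finite retractable quotient $\bar B$ of $\Gamma_B$ that has the separators and through which $\Gamma_B\to Q$ factors. Then choose such a quotient $\bar A$ of $\Gamma_A$, through which both $\Gamma_A\to Q$ and $\Gamma_A\xrightarrow{r_C}\Gamma_C\to\bar B$ factor. Let $\pi_A:\Gamma_S\to\bar A$ and $\pi_B:\Gamma_S\to\bar B$ be induced by $r_A$ and $r_B$. Let $P$ be the image of $\Gamma_S$ in $Q\times\bar A\times\bar B$. It is retractable, and it satisfies
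\begin{equation}\label{eq:factors}
\pi_A\text{ is injective on }P_A,\qquad P_B\cap\ker\pi_B\subset P_C.
\end{equation}
The first statement holds by the choice of $\bar A$. For the second, suppose $\kappa\in\Gamma_B$ is trivial in $\bar B$. Then $\kappa$ and $r_C\kappa$ are both trivial in $\bar B$ and in $Q$, and they have the same image under $\pi_A$.

Let $\Lambda=P_A*_{P_C}P_B$, which is a retractable quotient of $\Gamma_S$. The kernel $K_0$ of $\Lambda\to P$ acts freely on the Bass--Serre tree, so it is a finitely generated free group. Put $K_{j+1}=K_j^2[K_j,K_j]$. These subgroups are normal and of finite index in $\Lambda$, and every retraction maps each of them into itself. Their intersection is trivial, since free groups are residually finite $2$-groups. So the girth of the quotient of the tree by $K_j$ tends to infinity.

Choose $j$ so that this quotient $\MG$ has girth greater than $2/\eta$ for each of the finitely many $\eta$. Our group is $H=\Lambda/K_{j+1}$. Its cosets of $H_A$, $H_B$ and $H_C$ form the homology cover $\tilde\MG$ of $\MG$. Since $H_A\cong P_A$ and $H_B\cong P_B$, statement \eqref{eq:factors} also holds in $H$. Write $\pty(\sigma)\in\mathbb F_2^{E(\MG)}$ for the parity vector of the node $\sigma H_A$. An edge $e$ of $\MG$ is a coset in $\Lambda/K_j$, and its images $\pi_Ae$ and $\pi_Be$ are standard cosets.

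\paragraph{The separator.}
Let $\chi_A$ and $\chi_B$ be $(\eta,\mu)$-separators on $\bar A$ and $\bar B$. Let $R$ contain each edge of $\MG$ independently with probability $\eta$. For $\sigma\in H$, put $a=\chi_A(\pi_A\sigma)$ and $b=\chi_B(\pi_B\sigma)$, and define
\[
X_{a,b}:=\{e\in E(\MG):a\notin\chi_A(\pi_Ae)\text{ or }b\notin\chi_B(\pi_Be)\},\qquad
\chi(\sigma):=\big(a,\ b,\ \pty(\sigma)|_{R\cup X_{a,b}}\big).
\]
Let $\sigma$ and $\sigma'$ be at distance $1$. They have the same $a$ and $b$ except with probability $2\eta$. Their parity vectors can differ only on the two edges that contain the images of $\sigma$ and $\sigma'$. When $a$ and $b$ agree, these edges are not in $X_{a,b}$. So $\Pr[\chi(\sigma)\ne\chi(\sigma')]\le4\eta$.

Now let $D=\sigma'H_U$ be a standard coset with $\Pr[\chi(\sigma)\in\chi(D)]>1/2$. We must bound the distance from $\sigma$ to $D$. Let $\tilde\MD$ be the connected subgraph of $\tilde\MG$ formed by the cosets that meet $D$, and let $\MD$ be its image in $\MG$. Let $E$ be the set of edges outside $\MD$ on which $\pty(\sigma)$ and $\pty(\sigma')$ differ. It does not depend on the choice of $\sigma'\in D$.

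The event $\chi(\sigma)\in\chi(D)$ implies that $E$ avoids $R\cup X_{a,b}$, that $a\in\chi_A(\pi_AD)$, and that $b\in\chi_B(\pi_BD)$. Therefore $|E|<1/\eta$, and
\begin{equation}\label{eq:near}
\pi D\text{ and all }\pi e\ (e\in E)\text{ are within distance }\mu\text{ of }\pi\sigma,\qquad\text{for }\pi\in\{\pi_A,\pi_B\}.
\end{equation}

\paragraph{The set $E$ is a path to $D$.}
The map $\kappa\mapsto\sigma'r_U(\sigma'^{-1}\kappa)$ induces a graph retraction of $\MG$ onto $\MD$. Suppose a path in $E$ joined two distinct nodes of $\MD$. Together with its retraction, it would contain a cycle of length less than $2/\eta$. So there is no such path. By the girth bound, $E$ is also a forest.

Outside $\MD$, the only node that can have odd degree in $E$ is the image $o$ of $\sigma H_A$, and $o$ does have odd degree if it lies outside $\MD$. So each component of $E$ has at most two leaves, one of which is $o$. It follows that $E$ is a path from $o$ to $\MD$, which is empty if $o\in\MD$.

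Lift this path to $\tilde\MG$, starting at $\sigma H_A$. Let $\tilde e_1,\dots,\tilde e_n$ be its edges, and let $\tilde o$ be its last node. The vector $\pty(\tilde o)-\pty(\sigma')$ is supported in the connected graph $\MD$. So it is the parity vector of a walk in $\MD$ from the image of $\sigma'H_A$ to the image of $\tilde o$. The lift of this walk from $\sigma'H_A$ ends at $\tilde o$.

This lift stays in $\tilde\MD$. Indeed, $\Lambda/K_j$ is retractable, so two edges of $\MD$ at a common node differ by a word in $U\cap A$ or in $U\cap B$, according to the type of the node. Such a word can be followed inside $D$. We conclude that the coset $\tilde o$ meets $D$.

\paragraph{Following the path.}
Suppose $\kappa$ is within distance $\rho$ of $\sigma$. Let $D'$ be $D$ or one of the $\tilde e_i$. Suppose that $D'$ meets $\kappa H_Z$, where $Z\in\{A,B\}$. Then $\pi_Z(D'\cap\kappa H_Z)=\pi_ZD'$. By \eqref{eq:near}, this set is within distance $\rho+\mu$ of $\pi_Z\kappa$. Multiplying $\kappa$ by a word in $Z$ of at most that length, we reach an element $\kappa'$ with the same image under $\pi_Z$ as some element of $D'\cap\kappa H_Z$. The distance from $\sigma$ to $\kappa'$ is at most $2\rho+\mu$. By \eqref{eq:factors}, $\kappa'\in D'$ if $Z=A$, and $\kappa'\in D'H_C$ if $Z=B$.

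Starting from $\sigma$, apply this step to $\tilde e_1,\dots,\tilde e_n$ in turn. Since $\tilde e_iH_C=\tilde e_i$, we arrive at an element of $\tilde o$. One more step takes us into $DH_C$, and a last step with $Z=A$ takes us into $D$. We have used at most $1/\eta+2$ steps, so $D$ is within distance $2^{1/\eta+2}\mu$ of $\sigma$. \qed

\end{document}
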